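# Exact Algorithms and ETH Lower Bounds for the Generalized TSP in Grid Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Euclidean Generalized Traveling Salesman Problem in grid clusters, n points are grouped into k clusters by the cells of the unit grid, and one seeks a shortest cycle through exactly one point of each cluster. We solve the planar problem exactly in time 2^{O(√(k log n))}, up to a polynomial factor, counting a comparison of sums of lengths as one operation. In particular, the base 2 of the classical dynamic program can be replaced by any constant above 1. Under the Exponential Time Hypothesis (ETH), we also prove lower bounds in every fixed dimension. Let clusters have at most 2^h points, where h = h(k) is a regularly growing function with log k ≤ h = o(k). Then the optimal running time is 2^{Θ(√(kh))} in the plane and 2^{Θ(min{k, k^{1−1/d}h})} in dimension d ≥ 3. Under ETH, the planar problem has no 2^{o(k)}poly(n) algorithm, and from dimension three on the base cannot approach 1.

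**Keywords:** Generalized traveling salesman, Grid clusters, Exact algorithm, Exponential Time Hypothesis

## 1 Introduction

The Generalized Traveling Salesman Problem (GTSP) combines two decisions: which node represents each cluster, and in which order the representatives are visited. Its basic geometric form is the Euclidean GTSP in k Grid Clusters (EGTSP-k-GC). There the nodes are n points, and a cluster consists of the points in one unit cell. We ask how much harder the first decision makes the second.

Approximation of this problem is well studied. Bhattacharya et al. [1] obtained the ratio 1.5 + 8√2 + ε. Khachay and Neznakhina [13], whose work is our starting point, studied how the running time depends on the relation between k and n. They gave schemes that are polynomial for k = O(log n) and for k = n − O(log n). Polynomial time approximation schemes are also known for clusters lying in disjoint regions of comparable size and shape [5, 7].

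Much less is known about exact solution. Dynamic programming [10, 11] takes time 2^k poly(n), and grids of fixed height admit a polynomial algorithm [14]. With singleton clusters we get the Euclidean TSP, whose complexity in R^d is 2^{Θ(k^{1−1/d})} under ETH [3, 4]. The geometric separators used for the TSP [19] adapt to clusters and give time n^{O(k^{1−1/d})}. This bound pays log n bits for each tour edge that crosses a separator.

We show that this price can be reduced in the plane, and that under ETH it cannot be reduced in higher dimensions. Put

E_2(k, h) = √(kh),  E_d(k, h) = min{k, k^{1−1/d}h} for d ≥ 3.

Up to a polynomial factor, the problem in R^d can be solved in time 2^{O(E_d(k, log n))} (Theorems 2 and 3). Under ETH, clusters of size 2^h require time 2^{Ω(E_d(k,h))} for every regularly growing h = o(k) (Theorem 4). The bounds match when h ≥ log k. The planar algorithm and the lower bounds are the new results. Theorem 3 is the adaptation just mentioned.

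The closest earlier work concerns the planar Steiner tree problem with k terminals. Marx, Pilipczuk and Pilipczuk [18] solved it in time n^{O(√k)} for polynomially bounded weights, and excluded time 2^{o(k)}poly(n) under ETH. We borrow their idea of storing many Boolean variables in one gadget of exponential size. Our algorithm uses the Voronoi separators of Marx and Pilipczuk [17]. Like Fuchs et al. [8], it assembles the solution from small precomputed parts. The main geometric step is to show that an optimal tour splits into O(1 + k/log n) disjoint parts taken from a family of polynomial size.

Section 2 fixes the notation and records two properties of optimal tours. Section 3 gives the planar algorithm, and Section 4 treats higher dimensions. Section 5 proves the lower bounds. Section 6 lists what remains open.

## 2 Problem statement

Fix d ≥ 2. A *cell* is a set z + [−1/2, 1/2)^d with z ∈ Z^d. An instance of the EGTSP-k-GC is a set V of n points with rational coordinates. Its nonempty intersections with the cells are the clusters V_1, …, V_k, and z_i is the center of the cell of V_i. A *tour* is a cycle through exactly one point of each cluster. We seek a tour of minimum Euclidean length and assume k ≥ 3.

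Logarithms are binary, constants may depend on d, and O* hides a polynomial in the input length. As is usual for the exact Euclidean TSP, our algorithms may compare sums of lengths exactly. Remark 1 describes what they achieve without this operation.

We break ties by numbering the pairs of points and giving pair j the secondary weight 2^j. Then the optimal tour is unique. Each of its subpaths is the unique optimal path with the same ends and the same clusters. We orient the optimal tour arbitrarily.

We need two classical properties (cf. [3, 19]) and include the arguments. By the 2-exchange, any two directed edges pq and p′q′ of the optimal tour satisfy

|pp′| + |qq′| ≥ |pq| + |p′q′|.  (1)

Consider the edges of length at least r that meet a ball of radius αr. On each, choose a directed subsegment xy of length r that meets the ball. Divide the concentric ball of radius (α + 1)r into O(1) sets of diameter less than r. Suppose two edges have x, x′ in a common set and y, y′ in a common set. Then

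|pp′| + |qq′| ≤ |pq| + |p′q′| − 2r + |xx′| + |yy′|,

which contradicts (1). So there are O(1) such edges. Also, a ball of bounded radius meets O(1) edges shorter than 1, because their tails lie in distinct nearby cells.

**Lemma 1.** *Fix α > 0. A ball of radius αr meets O(1) edges of the optimal tour that have length at least r. A ball of radius α meets O(1) edges in all.*

Now let d = 2. Call a tour point a *corner* if it is not on the segment between its neighbors. The corners divide the tour into straight *sides*. No corner lies inside an edge, since moving it into that edge would shorten the tour. As tour points are distinct, no corner lies inside a side.

Suppose that a point x is interior to two sides. If they are not parallel, take an edge containing x from each. The point x is interior to at least one of these edges, so the triangle inequalities through x contradict (1). If the sides are parallel, both ends of their overlap are corners and hence are ends of both sides. The two sides then form the whole tour.

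**Lemma 2.** *In the plane, the optimal tour is a simple polygon unless all its points are collinear.*

## 3 An algorithm for the case of the plane

We first describe a recursion that works in any dimension. We then supply its two ingredients in the plane: a small family of pieces and a short list of separators.

### 3.1 Assembling a tour from pieces

A *piece* is a sequence P = (p, v_1, …, v_t, q) of input points, t ≥ 0, with v_1, …, v_t in distinct clusters. It *serves* the set J(P) of these t clusters. Its cost is the length of the path v_1 … v_t q, or zero if t = 0. A piece *fits* another if its last two points are the first two points of the other.

A *chain* is a cyclic sequence of pieces P_i, i ∈ Z_c, in which each piece fits the next and every cluster is served exactly once. A chain describes a tour whose length is the sum of the costs.

Fix constants θ, β ∈ (0, 1), C and m_0. Suppose that for each m we have a list 𝒳_m of sets of clusters.

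**Definition 1.** A chain is *separable* if, for every I ⊆ Z_c with m = |I| ≥ m_0, there are a partition I = S ∪ A ∪ B and a set X ∈ 𝒳_m such that

(i) |S| ≤ Cm^θ and |A|, |B| ≤ βm;

(ii) no index in A is cyclically adjacent to an index in B;

(iii) J(P_i) ⊆ X for i ∈ A, and J(P_i) ∩ X = ∅ for i ∈ B.

Algorithm 1 searches for chains over a given family 𝒫 of pieces. The initial call has I = Z_c and J equal to the set of all clusters.

---

**Algorithm 1** Assemble(I, J)

**Input:** indices I and clusters J. Pieces are already fixed at all indices outside I that are adjacent to I.
**Output:** fitting pieces at the indices of I whose served sets partition J, or failure.

1. If |I| < m_0, try all assignments and return the cheapest valid one, if any.
2. Enumerate all S ⊆ I with |S| ≤ C|I|^θ and all assignments of pieces to S. Keep those that fit the adjacent fixed pieces and one another, and serve disjoint subsets of J. Let J′ be the rest of J.
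3. Enumerate all X ∈ 𝒳_{|I|} and all distributions of the maximal intervals of I ∖ S between two sets A, B of size at most β|I|.
4. For each choice, call Assemble(A, J′ ∩ X) and Assemble(B, J′ ∖ X).
5. Return the cheapest successful combination, if any.

---

Every returned assignment is valid, because A and B are not adjacent and receive disjoint sets of clusters. Now fix a separable chain over 𝒫, and consider a call whose input agrees with that chain. The choice given by Definition 1 is enumerated, and it creates two calls of the same kind. By induction, the result costs no more than the pieces of the chain in I.

Suppose that c and |𝒫| are n^{O(1)}, and that 𝒳_m can be listed in time n^{O(m^θ)}. At depth j we have |I| ≤ β^j c. The sets S along one branch therefore have total size O(c^θ), which also bounds the number of intervals in Step 3. So a call at depth j makes

n^{O((β^j c)^θ)} · 2^{O(c^θ)}

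choices. The product over the O(log c) levels is n^{O(c^θ)}. We have shown the following.

**Lemma 3.** *Under these assumptions, Algorithm 1 runs in time O\*(n^{O(c^θ)}). If a separable chain of c pieces from 𝒫 exists, the algorithm returns a tour no longer than that chain.*

### 3.2 A polynomial family of pieces

We want pieces that serve about log n clusters. There are too many sets of that size to list them all, so we restrict them by a graph H that depends only on the cells. It comes from a standard hierarchy of nets (see, e.g., [9]).

Put N_0 = {z_1, …, z_k}. For j ≥ 1, let N_j be a maximal subset of N_{j−1} with pairwise distances at least 2^j. For x ∈ N_{j−1}, give the pair (x, j − 1) a *parent* (y, j) with y ∈ N_j and |xy| < 2^j. The level-j ancestor of (z_i, 0) is then within distance 2^{j+1} of z_i.

Call a pair (x, j) with x ∈ N_j a *node* if j = 0 or if another point of N_j is within 16·2^j of x. In the latter case, one of the two points is missing from N_{j+5}, and we charge the node to that point. A point is charged from at most five levels, and by a volume argument O(1) times from each. So there are O(k) nodes.

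The graph H joins two nodes of level j if they are within 16·2^j of each other. It also joins each node to its nearest proper ancestor that is a node, if there is one. A pair has O(1) children, and a pair that is not a node has no siblings. Thus the nodes joined to a given node from below are all children of one pair. It follows that H has bounded degree. We identify cluster i with the node (z_i, 0).

Take an edge pq of the optimal tour, joining clusters i and i′. Let j ≥ 0 be least with |z_i z_{i′}| ≤ 12·2^j. If j = 0, the two clusters are adjacent in H. Otherwise |z_i z_{i′}| > 6·2^j. Their level-j ancestors are then distinct and within 16·2^j of each other, so they are adjacent nodes. We route pq in H up to level j, across, and down.

If such a route uses a node (x, j′), then |pq| ≥ 2^{j′}, and an end of pq is within 3·2^{j′} of x. By Lemma 1, each node is used by O(1) routes. Summing over the nodes gives the next lemma.

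**Lemma 4.** *The graph H has bounded degree and O(k) nodes, and it can be built in polynomial time. The distances in H between consecutive clusters of the optimal tour sum to O(k).*

Put λ = ⌈log n⌉. Call a set of clusters *local* if it is contained in a walk of length at most λ in H. There are k·2^{O(λ)} = n^{O(1)} local sets, each of size at most λ + 1.

For every local set and every choice of two ends, compute the optimal path v_1 … v_t through that set by dynamic programming [10]. This takes polynomial time. Let 𝒫 consist of these paths, extended by arbitrary points p and q, and of all pieces (p, q). Then |𝒫| = n^{O(1)}.

Next we draw all segments between input points and place a vertex at every input point and every crossing. We add edges, possibly curved, to obtain a simple plane triangulation Π with ν = O(n⁴) vertices. Each piece is drawn as a walk in Π. Let ℛ be the family of simple subpaths of these walks whose vertices lie in at most λ + 1 nonempty cells and any number of empty ones. Again |ℛ| = n^{O(1)}.

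Assume that the optimal tour is not collinear. By Lemma 2, it is drawn as a simple cycle Γ of Π. We put two kinds of load on the vertices of Γ.

- A tour point receives the distance in H from its cluster to the next cluster of the tour.
- A vertex in a nonempty cell receives one unit if its predecessor on Γ lies in another cell.

Loads of the first kind sum to O(k) by Lemma 4. So do loads of the second kind, since a cell is convex and meets O(1) tour edges by Lemma 1.

Walk once around Γ, closing the current path as soon as its load reaches λ. This partitions the vertices of Γ into c = O(1 + k/λ) paths R_i. On each path, the vertices other than the last carry total load less than λ. Hence the vertices of R_i lie in at most λ + 1 nonempty cells, and the clusters of its tour points form a local set.

Let P_i consist of the tour points on R_i, together with the preceding and following tour points. Subpaths of the optimal tour are optimal, so P_i ∈ 𝒫. We obtain the following.

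**Lemma 5.** *A noncollinear optimal tour is a chain of c = O(1 + k/log n) pieces P_i ∈ 𝒫. There are pairwise disjoint paths R_i ∈ ℛ such that R_i contains the tour points of the clusters served by P_i, and R_i is adjacent in Π to R_{i+1}.*

### 3.3 Separating the pieces

We now show that this chain is separable with θ = 1/2. The argument is a variant of the Voronoi method of [17] that also keeps track of clusters. It uses the planar separator theorem.

**Theorem 1 ([15]).** *Let a planar graph have N vertices with nonnegative weights. One can delete O(√N) vertices and divide the rest into two nonadjacent sets, each with at most 2/3 of the total weight.*

Let U_j consist of V_j and of all vertices of Π on segments between two points of V_j. These sets lie in different cells, so they are disjoint. Give the edges of Π on such segments length 1, and all other edges length ν. Distances in this subsection refer to these lengths. Two vertices of U_j are at distance less than ν, while every vertex outside U_j is at distance at least ν from U_j.

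Order ℛ arbitrarily. For each R ∈ ℛ, fix a spanning tree T(R) of Π made of R and a forest of shortest paths to R.

Take I ⊆ Z_c of sufficiently large size m. The *owner* of a vertex is the nearest path R_i with i ∈ I, ties being broken by the order. Each R_i owns its own vertices. If it owns x, it also owns the path from x to R_i in T(R_i). So the vertices owned by R_i span a subtree of T(R_i). These m subtrees form a spanning forest F of Π. By the choice of lengths,

if some P_i, i ∈ I, serves cluster j, then the owner of every vertex of U_j meets U_j.  (2)

*Coloring the faces.* Delete from the dual of Π the edges dual to F. What remains is connected, because F extends to a spanning tree. It has maximum degree at most 3, and its cycle rank is

(3ν − 6) − (ν − m) − (2ν − 4) + 1 = m − 1.

For each i ∈ I, put a unit weight on one face incident with a vertex of R_i. A face receives weight at most 3.

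In the remaining dual graph, repeatedly delete leaves of weight zero. Then suppress the vertices of weight zero and degree 2. At most m vertices of degree below 3 remain, so the cycle rank allows at most 3m vertices of degree 3.

Apply Theorem 1. Color one of the two sets black and all other vertices white. For large m, each color has weight at most 3m/4, and O(√m) edges join different colors. The deletions and suppressions can be undone without increasing this number.

We have now colored all faces of Π. Let Z be the set of edges of Π between faces of different colors. Then Y = Z ∖ F has O(√m) edges. Let S be the set of i ∈ I for which R_i owns an end of an edge of Y. Thus |S| = O(√m).

*Describing the coloring.* Every vertex has even degree in Z. So Z ∩ F has the same odd-degree vertices as Y. A set of edges in a tree is determined by its odd-degree vertices, which has two consequences.

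First, Z avoids every vertex owned by an R_i with i ∉ S. Second, Z can be recovered from Y and the owners of the ends of its edges, using the fixed trees T(R). The set Z determines the coloring up to exchanging the colors. Thus we can list n^{O(√m)} candidates that include the correct coloring together with the paths R_i, i ∈ S.

*The partition.* At a vertex not incident with Z, all faces have one color, which we give to the vertex. Adjacent colored vertices have the same color. Each R_i with i ∈ I ∖ S is therefore entirely black or entirely white, in agreement with its weighted face. Let A and B be the black and the white indices. Condition (i) holds with β = 3/4, and (ii) follows from Lemma 5.

Consider a cluster j served by P_i, where i ∈ A ∪ B. Suppose that U_j meets no path indexed by S. By (2), all vertices of U_j are colored. Since U_j is connected and meets R_i, it has the color of R_i.

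At most (λ + 1)|S| sets U_j do meet a path indexed by S. Hence (iii) holds for a set X consisting of some of these exceptional clusters and of all other clusters whose U_j is entirely black. We let 𝒳_m contain all such sets, over all candidates. Its size is

n^{O(√m)} · 2^{O(λ√m)} = n^{O(√m)},

and it can be listed within this time in polynomial space. So the chain of Lemma 5 is separable.

---

**Algorithm 2** Exact algorithm in the plane

**Input:** a planar instance of the EGTSP-k-GC.
**Output:** a shortest tour.

1. For each segment between two input points that meets every cluster, form a tour by choosing representatives on it and visiting them in order.
2. Construct H, 𝒫, Π, ℛ and the trees T(R).
3. Run Algorithm 1 for every c up to the bound of Lemma 5.
4. Output the shortest tour found.

---

Step 1 handles a collinear optimum. Otherwise Lemma 3 applies with θ = 1/2, and n^{O(√c)} = 2^{O(√(k log n))}n^{O(1)}. All enumerations can be done in polynomial space. This proves our main upper bound.

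**Theorem 2.** *With exact comparison of sums of lengths, Algorithm 2 solves the planar EGTSP-k-GC in time O\*(2^{O(√(k log n))}) and polynomial space.*

For any constant C we have C√(k log n) ≤ εk + (C²/ε) log n. We can also combine the theorem with rounding as in [13]. For k > 4, every tour has length at least 2. So keeping one point in each subcell of side at most ε/(3k) increases the optimum by a factor of at most 1 + ε, and leaves O(k³/ε²) points.

**Corollary 1.** *In the same model, the following hold in the plane.*

1. *For every fixed ε ∈ (0, 1], the problem can be solved exactly in time O\*(2^{εk}n^{O(1/ε)}).*
2. *For k > 4 and any ε ∈ (0, 1], a (1 + ε)-approximate tour can be found in time O\*(2^{O(√(k log(k/ε)))}).*

**Remark 1.** Lemmas 1 and 2 use only that no 2-exchange and no relocation of one point shortens the tour. The gain of such a move is a signed sum of at most six square roots. For coordinates with b_0 bits, a positive gain is therefore at least 2^{−O(b_0)}. Hence both lemmas hold for the tour that is optimal after lengths are rounded to polynomially many bits. On a Turing machine, our exact algorithms thus return a (1 + 2^{−b})-approximate tour, with an extra factor poly(b) in time. The lower bounds below apply to this version as well.

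## 4 The case of higher dimension

For d ≥ 3 we use the pieces (p, v, q), so that c = k. We separate them by a cube, following [19].

To each piece of the optimal tour, assign the connected *object* formed by the edge vq and the cell of v. A ball of radius ρ meets O(1) objects of diameter at least ρ. For ρ ≥ 2√d, this follows from the first part of Lemma 1, since the edges have length at least ρ/2 and meet the doubled ball. For smaller ρ it follows from the second part.

Take m objects, with m large. Let Q be a smallest closed axis-parallel cube containing at least m/(2·4^d) of their points v, and let r > 0 be its side. The concentric cube 3Q is covered by 4^d cubes smaller than Q, so it contains at most m/2 of these points.

Choose t ∈ [1, 3] uniformly and put ρ = rm^{−1/d}. An object of diameter less than ρ meets the boundary of tQ with probability at most m^{−1/d}. That boundary is covered by O(m^{1−1/d}) balls of radius ρ, so it meets O(m^{1−1/d}) larger objects. For some t it therefore meets O(m^{1−1/d}) objects in all.

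Let S, A and B index the objects meeting the boundary, lying inside, and lying outside. Then (i) holds with θ = 1 − 1/d and β = 1 − 1/(2·4^d). Consecutive objects intersect, which gives (ii). For (iii), take the clusters whose centers lie in tQ. Axis-parallel boxes cut out only k^{O(d)} sets of centers, and we list them all. Lemma 3 and the classical dynamic program now give the following.

**Theorem 3.** *For fixed d ≥ 3, with exact comparison of sums of lengths, the EGTSP-k-GC can be solved in time O\*(2^{O(E_d(k, log n))}).*

## 5 Lower bounds

By a *formula of size N* we mean a CNF with at most N variables and N clauses, at most three literals per clause, and at most three occurrences of each variable. By the sparsification lemma [12] and the usual copying of variables, ETH gives a constant δ_0 > 0 such that satisfiability of these formulas cannot be decided in time O(2^{δ_0 N}).

### 5.1 Tours that carry numbers

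We encode a number by a small sideways shift of a part of the tour. The shifted parts behave like parallel light rays between mirrors, so they all have the same length. Canny and Reif [6] also encoded assignments by families of paths, for shortest paths among obstacles.

**Definition 2.** A *wiring* is a closed walk in the lattice Z^d that repeats no edge and visits each vertex at most twice. A vertex z visited twice is a *contact*. We require that one visit to z has neighbors z + u, z + v and the other z − u, z − v, where u ⊥ v.

A *wire system* consists of a wiring and the following data.

(i) A family of *wires*. These are subwalks with at least one edge that begin and end with a turn. Different wires share no visit.

(ii) For each wire α, a variable x_α with a finite domain.

(iii) At some contacts, one clause "x_α ∈ A or x_{α′} ∈ A′". Here α and α′ contain the two visits, and A and A′ are subsets of their domains.

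Equality of a bit of x_α and a bit of x_{α′} is expressed by two such clauses. If a domain is empty, or a clause has A = A′ = ∅, we reject the system at once.

Let the wiring have K edges, and let s be the largest domain size. Number each domain by integers in [1, s]. We turn the system into an instance of the EGTSP-k-GC.

*The polygon.* Scale the wiring by 4 and regard every lattice point on it as a vertex. At each contact, now located at z, replace the three vertices z + u, z, z + v by the two vertices

z + 0.8u + 0.1v and z + 0.1u + 0.8v.

Do the same for −u, −v. Call the two new edges across the corners *chamfers*, and call the vertices of the resulting polygon *anchors*. Let L be the length of the polygon.

The anchors lie in different cells, at distance at least 0.3 from the cell boundaries. The cell of a contact contains no anchor, but it contains the chamfer midpoints z ± 0.45(u + v).

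Consecutive anchors are at distance at most √1.45 < 1.21. All other pairs are at distance at least 0.9√2 > 1.27. Indeed, two lattice anchors at distance 1 are consecutive, and the closest nonconsecutive anchor to z + 0.8u + 0.1v is z − 0.1u − 0.8v. Consequently,

every other Hamiltonian cycle on the anchors has length at least L + 0.06.  (3)

*The clusters.* A wire corresponds to consecutive anchors a_1, …, a_m. If it starts or ends at a contact, we include both ends of that chamfer. The polygon bends at a_1 and a_m, and the adjacent anchors a_0 and a_{m+1} belong to no wire. Every anchor outside the wires becomes a singleton cluster.

Let e_i be the unit vector from a_i to a_{i+1}, and choose a unit vector f_1 ⊥ e_1. For 1 < i < m, define

μ_i = ⟨f_{i−1}, e_i⟩ / (1 − ⟨e_{i−1}, e_i⟩),  t_i = f_{i−1} + μ_i e_{i−1},  f_i = t_i − μ_i e_i,

taking μ_i = 0 if e_{i−1} = e_i. Then ⟨t_i, e_{i−1}⟩ = ⟨t_i, e_i⟩ = μ_i, and f_i is a unit vector orthogonal to e_i.

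Let η > 0 be small. The cluster at a_i has one point p_i(x) for each value x of the variable of the wire. For 1 < i < m, put

p_i(x) = a_i + ηx t_i.

At the first anchor, write g = a_1 − a_0 and put

p_1(x) = a_1 + ηx f_1 + τ(x)e_1,  where τ(x) = (|g + ηx f_1|² − |g|²) / (2(|g| − ⟨g, e_1⟩)).

The denominator is positive because the polygon bends at a_1. Squaring shows that |a_0 p_1(x)| = |g| + τ(x). Symmetrically, put p_m(x) = a_m + ηx f_{m−1} − τ′(x)e_{m−1}, with τ′(x) chosen so that |p_m(x) a_{m+1}| = |a_m a_{m+1}| + τ′(x).

Each clause gives a cluster in the cell of its contact. Suppose the condition x_α ∈ A belongs to the chamfer a_i a_{i+1} with midpoint o. It contributes the points o + ηx f_i for x ∈ A. The other condition contributes points on the opposite chamfer in the same way.

Only finitely many angles and edge lengths occur, so all displacements are O(ηs). Take η = 1/(C_0 Ks) with a large constant C_0. Then every point lies in its intended cell, and the displacements change the length of any tour by less than 0.01.

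*Lengths.* Choose points p_i = p_i(x_i) along a wire, with arbitrary values x_i, and put w_i = p_{i+1} − p_i. Since ⟨t_i, e_{i−1}⟩ = ⟨t_i, e_i⟩, the inner displacements cancel in the sum

Σ_{i=1}^{m−1} ⟨e_i, w_i⟩ = Σ_{i=1}^{m−1} |a_i a_{i+1}| − τ(x_1) − τ′(x_m).

So the path a_0 p_1 … p_m a_{m+1} is longer than the corresponding part of the polygon by exactly

Σ_{i=1}^{m−1} (|w_i| − ⟨e_i, w_i⟩) = Σ_{i=1}^{m−1} η²(x_{i+1} − x_i)² / (|w_i| + ⟨e_i, w_i⟩).  (4)

Here we used that the component of w_i orthogonal to e_i is η(x_{i+1} − x_i)f_i. The sum (4) is zero if all x_i are equal, and at least η²/4 otherwise.

If the system is satisfiable, use the satisfying values along the wires. The resulting cycle has length L. Each clause cluster has a point on one of its shifted chamfers, and this point can be inserted at no cost. So there is a tour of length L.

Conversely, take a tour shorter than L + η²/4 and shortcut all clause points. By (3), the remaining cycle follows the order of the polygon. By (4), each wire α has a single value x_α, and the cycle has length L.

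Restore one clause point q = o + ηx f_i, say on wire α. It enters some edge pp′ at an extra cost ξ < η²/4. Thus q lies on the ellipse with foci p, p′ and major axis |pp′| + ξ. Its distance to the segment pp′ is at most the semiminor axis, which is

√(2|pp′|ξ + ξ²)/2 < η.

All edges of the cycle except the shifted chamfer through the vicinity of o are farther than 0.3 from q. That chamfer is at distance η|x − x_α|. Hence x = x_α, and the clause holds. This applies to every clause.

Finally, round the coordinates to O(log(Ks)) bits so that every tour changes by at most η²/50. Since K, s ≤ n and L = O(K), the remaining relative gap is Ω(n^{−5}). This establishes the following lemma.

**Lemma 6.** *A wire system with K edges and domains of size at most s can be converted, in time poly(K, s), into an instance with O(K) clusters of at most 2s points each. For large K, any (1 + n^{−6})-approximate tour decides whether the system is satisfiable.*

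### 5.2 Wire systems in the plane

We arrange the wires like bricks in a wall and encode the formula in the manner of Grid Tiling [16]. Given a formula of size N and an integer ℓ ≥ 1, put a = ⌈N/ℓ⌉. Divide the variables into a groups of size at most ℓ, and do the same with the clauses.

For 1 ≤ i, j ≤ a, introduce a wire (i, j). Its value consists of an assignment to variable group i and a choice of one literal in each clause of group j. Its domain contains the values for which every chosen literal with a variable in group i is true. There are at most 6^ℓ values.

We require that (i, j) and (i, j + 1) agree on the assignment, and that (i, j) and (i + 1, j) agree on the choice of literals. These requirements can all be met exactly when the formula is satisfiable. Each is an equality of at most 2ℓ bits and needs at most 4ℓ contacts.

Use the rotated lattice of points (t, y) with t + y even and steps (±1, ±1). Put Λ = 8ℓ + 1 and T = 2aΛ + 1. For 0 ≤ r ≤ 2a + 1, let *row r* be the zigzag through the points

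(t, r + ((t + r) mod 2)),  0 ≤ t ≤ T.

Rows r and r + 1 share the point (t, r + 1) exactly when t + r is odd. In particular, they share their right end for even r and their left end for odd r. Traverse the rows in turn from (0, 0) to (0, 2a + 2), and return by two straight paths through (−a − 1, a + 1). This is a wiring. Every visit with 0 < t < T is a turn, and every shared point in that range is a contact.

Place wire (i, j) in row i + j, on the range |t − (i − j + a)Λ| < Λ. The wires in one row are disjoint. Two wires that must agree lie in adjacent rows and overlap in 8ℓ values of t, so they have 4ℓ contacts. The wiring has O(a²ℓ) edges.

**Lemma 7.** *For every ℓ ≥ 1, a formula of size N reduces in time poly(N, 2^ℓ) to a planar wire system with K = O(N²/ℓ + ℓ) and s ≤ 6^ℓ.*

### 5.3 Wire systems in higher dimension

For d ≥ 3, two wires can pass each other at constant cost. We use this to route the bits of the formula through a cube, in the spirit of the cube wiring of [4].

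Let ℓ ≥ 3, let D be a multiple of ℓ, and assume N ≤ ⌊ℓ/3⌋D^{d−1}. Write [D] = {0, …, D − 1}. A *column* is a line of [D]^d parallel to the last axis. We identify it with its position in [D]^{d−1}.

Assign at most ⌊ℓ/3⌋ variables and at most ⌊ℓ/3⌋ clauses to each column. Each occurrence of a variable is an *item*, which carries one bit from the column of the variable to the column of the clause. The items form a bipartite multigraph of degree at most ℓ. By König's theorem, they split into ℓ matchings, numbered from 0 to ℓ − 1. Extend each matching to a permutation of the columns.

Every permutation of [D]^r is a product of 2r − 1 permutations that change only coordinate 1, 2, …, r, …, 2, 1, respectively (cf. [2]). To see this, form the D-regular bipartite multigraph joining the last r − 1 coordinates of each source to those of its target. Split it into D perfect matchings. First change the first coordinate of each element to the number of its matching. Then use induction in each layer, and finally correct the first coordinate.

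Applying this to our ℓ permutations moves all items in 2d − 3 rounds. In a round, all items move along the same axis i. Between rounds, a column holds at most one item of each matching.

In such a round, an item of matching j that starts in column y travels along the line parallel to axis i at height

jD/ℓ + ⌊y_i/ℓ⌋.

Each of these lines carries at most ℓ items. The height determines j, so at each grid point at most one item enters the line and at most one leaves it.

Introduce a wire for every column at each of the 2d − 2 moments before, between and after the rounds. For each round, also introduce a wire for every line parallel to its axis. A wire stores one bit for each item it holds, so its domain has size at most 2^ℓ.

The domains of the initial columns force the occurrences of each variable to agree. The domains of the final columns force their clauses to hold. Wherever an item passes from one wire to another, two clauses equate the corresponding bits. The system is satisfiable exactly when the formula is, and it has O(1) clauses at each grid point.

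It remains to obtain a wiring. There are O(1) families of parallel lines. For each, take a Hamiltonian path of [D]^d that traverses its lines one after another. Join these paths by nonempty walks that visit each point at most twice. We get a closed walk with O(1) visits to each point of [D]^d, containing the wires as subwalks with no common visit.

Now replace each grid point by its unit cube. Give each step of the walk its own port on the common facet, from a fixed list of O(1) interior rational positions. In each cube, place pairwise disjoint objects: a short perpendicular stub at each port, a small right angle for each visit, and a small planar cross for each clause. A cross is the union of two opposite right angles, one for each of the two visits concerned.

For each visit, join its stubs and right angles into one axis-parallel path with rational vertices. The joining paths can be chosen one at a time and disjoint from everything else, because finitely many segments do not disconnect an open cube of dimension at least 3.

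Only finitely many local patterns occur, so scaling by a constant makes all vertices integral. The result is a wiring whose contacts are the centers of the crosses. Trim each wire to run from its first turn to its last. This retains all its contacts.

**Lemma 8.** *Let d ≥ 3, let ℓ ≥ 3 divide D, and let N ≤ ⌊ℓ/3⌋D^{d−1}. A formula of size N reduces in time poly(D, 2^ℓ) to a wire system in Z^d with K = O(D^d) and s ≤ 2^ℓ.*

### 5.4 Complexity bounds

Let k ≥ h be sufficiently large, and let C_1 be a large constant. For d = 2, use Lemma 7 with ℓ = ⌊h/C_1⌋. For d ≥ 3, use Lemma 8 with ℓ = ⌊min{h, k^{1/d}}/C_1⌋, and let D be the largest multiple of ℓ not exceeding k^{1/d}/C_1. Together with Lemma 6, this gives a constant γ > 0 with the following property.

(∗) A formula of size N ≤ γE_d(k, h) reduces in time poly(k, 2^h) to finding a (1 + n^{−6})-approximate tour in an instance with at most k clusters of at most 2^h points each.

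Call an integer function h(k) *regularly growing* if it is computable in time poly(k), tends to infinity, and satisfies h(k + 1) ≤ 2h(k). Suppose also that h(k) = o(k).

Given a large N, choose the least k with γE_d(k, h(k)) ≥ N. Then E_d(k, h(k)) ≤ 4N/γ. Both h(k) and log k are o(E_d(k, h(k))), so the reduction (∗) takes time 2^{o(N)}. Setting δ = γδ_0/8 proves our main lower bound.

**Theorem 4.** *Assume ETH and fix d ≥ 2. There is δ > 0 such that the following holds for every regularly growing h(k) = o(k). No algorithm solves, for all k, the instances in R^d with at most k clusters of at most 2^{h(k)} points each in time*

O\*(2^{δE_d(k, h(k))}).

*This remains true if a (1 + n^{−6})-approximate tour is accepted.*

If h ≥ log k, then log n ≤ 2h, so Theorems 2 and 3 match this bound. For d ≥ 3, the choice h = ⌈k^{1/d}⌉ gives E_d = k.

In the plane, we can also apply (∗) with h = ⌈αN/γ⌉ and k = ⌈N/(αγ)⌉ for a constant α ∈ (0, 1]. Suppose an algorithm takes time O(2^{εk}M^C) on inputs of length M, where 0 < ε ≤ 1 ≤ C. Taking α = √(ε/C), it decides formulas of size N in time 2^{O(√(εC)·N)}, with an absolute constant in the exponent. So εC is bounded away from zero.

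With the same h and k, we may replace one singleton cluster by 2^h points lying within the rounding tolerance. The number of clusters is then O(α^{−2} log n). A fully polynomial approximation scheme for these instances would decide the formula in time 2^{O(αN)}, for arbitrarily small α.

**Corollary 2.** *Assume ETH.*

1. *For regularly growing h with log k ≤ h(k) = o(k), the optimal running time for k clusters of at most 2^h points is 2^{Θ(E_d(k,h))}, up to a polynomial in the input length.*
2. *In the plane, time O(2^{εk}M^C) with 0 < ε ≤ 1 ≤ C requires C = Ω(1/ε). So the trade-off in Corollary 1(1) is optimal, and there is no O\*(2^{o(k)}) algorithm.*
3. *For each d ≥ 3, there is δ > 0 for which no O\*(2^{δk}) algorithm exists.*
4. *If ω(n) → ∞, the planar instances with k ≤ ω(n) log n have no fully polynomial time approximation scheme.*

## 6 Conclusion

We have given an exact algorithm for the planar EGTSP-k-GC with exponent O(√(k log n)), and lower bounds under ETH in every fixed dimension d ≥ 2. For clusters of size 2^h, with h regularly growing and log k ≤ h = o(k), these determine the exponent up to a constant factor. In the plane, the choice of representatives multiplies the exponent of the Euclidean TSP by √h. In higher dimensions it multiplies the exponent by h, until the classical dynamic program takes over. Under ETH, the range k = O(log n) considered in [13] is also the limit of exact polynomial time solvability.

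Our bounds do not match for h = o(log k). We do not know whether log n in Theorem 2 can be replaced by log(2s), where s is the largest cluster size. It would also be interesting to determine the exact complexity of the clustered cycle cover problems proposed in [13].
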